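# A note on the conditional density of a rare category: exact minimax rates and a second elbow

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the density of a continuous vector on $[0,1]^d$ given one value of a discrete vector. The probability $\rho$ of this value may tend to zero, while the joint density stays in a fixed Besov ball $\mathbf B^s_{r,q}(M)$ with $s>d/r$. For every $1\le p<\infty$ we determine the minimax $\mathbb L_p$ risk up to constants, uniformly over $n^{-s/(s+d)}\le\rho\le1/2$. Below this range no estimator is uniformly consistent. Besides the usual elbow, the rate has a second one at $p=(2s+d)/(s+d/r)$, where a power of $\ln(1/\rho)$ appears exactly when $r\ne2$ and $q>r$. A wavelet estimator using neither $\rho$ nor the Besov parameters attains these rates, logarithms included.

**AMS 2000 subject classifications:** 62G07, 62G20, 62C20.

**Keywords and phrases:** Conditional density estimation, Rare events, Minimax lower bounds, Wavelet methods.

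## 1. Introduction

In data with continuous and discrete components, the category of interest is often a rare one (a default, a disease, a failure). When the discrete component has many coordinates, most categories are necessarily rare. For the estimation of mixed distributions we refer to Li and Racine (2003), Efromovich (2011) and Norets and Pelenis (2022). This note asks how rare a category can be before its conditional density is out of reach, and what accuracy is possible until then.

The model is the following. We observe *iid* vectors $(\mathbf X_1,\mathbf Y_1),\dots,(\mathbf X_n,\mathbf Y_n)$ in $[0,1]^d\times\{0,\dots,\nu\}^{d_*}$, where $d,\nu,d_*\ge1$, with joint density $f(\mathbf x,\mathbf m)$. We fix a category $\mathbf m$ and write
$$f=f(\cdot,\mathbf m),\qquad \rho=P(\mathbf Y_1=\mathbf m)=\int f,\qquad g=f/\rho .$$
The target is $g$. Chesneau and Doosti (2016) assume that $f$ belongs to a Besov ball, that it is bounded by a known constant, and that $\rho$ exceeds a known positive constant. They bound the $\mathbb L_p$ risk of a hard thresholding estimator and leave lower bounds open.

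We keep their smoothness assumption and remove the other two. Smoothness of $f$ is the natural requirement when the density of $\mathbf X_1$ and the function $P(\mathbf Y_1=\mathbf m\mid\mathbf X_1=\cdot)$ are smooth. It allows a rare category either to spread over the cube or to concentrate on a small part of it. Spreading is least favourable for small $p$, and concentration for large $p$. At the transition, the least favourable densities may divide their mass among about $\ln(1/\rho)$ degrees of concentration. We obtain the exact order of the risk in each case and attain it adaptively. We also show that, for $2<p<r$, no choice of nonrandom hard thresholds does so.

For fixed $\rho$, the rates away from the usual elbow go back to Donoho *et al.* (1996) and Delyon and Juditsky (1996); see Juditsky (1997) for adaptation. Two works are closest to the case $\rho\to0$. Patschkowski and Rohde (2016) show that the pointwise error for a Hölder density improves where the density is small, down to the level $n^{-s/(s+d)}$. Goldenshluger and Lepski (2014) find the $\mathbb L_p$ rates for densities on $\mathbb R^d$ up to logarithms. Our second elbow is the edge of their tail zone, and our polynomial orders beyond it can be anticipated from theirs by a dilation. At that edge their bounds differ by a power of $\ln n$, and they conjecture that their lower bounds are the true rates. Our construction shows that this conjecture fails there for isotropic classes with $s>d/r$ and $r\notin\{2,\infty\}$.

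Section 2 fixes the notation. Section 3 contains the estimator and the results, and Section 4 illustrates them. The proofs are in Section 5, with three lemmas in the Appendix.

## 2. Wavelet bases and Besov balls

We use the tensor product wavelet basis of $\mathbb L_2([0,1]^d)$ built from Cohen *et al.* (1993), with $\ell$ continuous derivatives and $\ell$ vanishing moments. For $j\ge\tau$, let $\Lambda_j$ index the functions of level $j$; the scaling functions are included in $\Lambda_\tau$. Put $D_j=2^{jd}$, and $D_\lambda=D_j$ for $\lambda\in\Lambda_j$. We normalize the functions $\psi_\lambda$ so that $(D_\lambda^{1/2}\psi_\lambda)$ is orthonormal. Then $B=\sup_\lambda\|\psi_\lambda\|_\infty$ is finite and
$$h=\sum_\lambda a_\lambda(h)\psi_\lambda,\qquad a_\lambda(h)=D_\lambda\int h\psi_\lambda .$$
The support of $\psi_\lambda$ lies in a cube $Q_\lambda\subset[0,1]^d$ of volume of order $1/D_\lambda$. We split each $\Lambda_j$ into a bounded number of *colours*, so that cubes of the same colour are disjoint.

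For $0<u\le\infty$, set $|a|_{j,u}=(D_j^{-1}\sum_{\lambda\in\Lambda_j}|a_\lambda|^u)^{1/u}$, with the maximum for $u=\infty$. For $1\le r,q\le\infty$, the ball $\mathbf B^s_{r,q}(M)$ is defined by
$$\|h\|_{s,r,q}=\big\|(2^{js}|a(h)|_{j,r})_{j\ge\tau}\big\|_{\ell_q}\le M .$$
See Meyer (1992) for equivalent definitions.

We need two inequalities. For $u\ge1$, the bounded overlap of the cubes gives
$$\Big\|\sum_{\lambda\in\Lambda_j}a_\lambda\psi_\lambda\Big\|_u\le C|a|_{j,u}.\tag{2.1}$$
In particular $\|h\|_\infty\le C\|h\|_{s,r,q}$ when $s>d/r$. Next,
$$\sum_{\lambda\in\Gamma}D_\lambda^{-1}|a_\lambda(h)|^p\le C\|h\|_p^p\tag{2.2}$$
holds in two cases. It holds for $p\ge1$ if the cubes $(Q_\lambda)_{\lambda\in\Gamma}$ have bounded overlap, by Hölder's inequality. It holds for every $\Gamma$ if $p\ge2$, by interpolation between $p=2$ and $p=\infty$.

## 3. Conditional density estimation for a rare category

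Fix $1\le p<\infty$. Our assumptions are the following.

**(A1)** $f\in\mathbf B^s_{r,q}(M)$, where $d/r<s<\ell$ and $M>\|1\|_{s,r,q}$.

**(A2)** $n^{-s/(s+d)}\le\rho\le1/2$.

Let $\mathcal P(\rho)$ be the set of laws satisfying **(A1)** and $P(\mathbf Y_1=\mathbf m)=\rho$. Put
$$\sigma=\frac sd,\qquad\alpha=\frac{\sigma}{2\sigma+1},\qquad\beta=\sigma-\frac1r,\qquad\gamma=\frac{(1/r-1/q)_+}{2\sigma+1},$$
$$p_0=\frac{2\sigma+1}{\sigma+1/r},\qquad p_1=r(2\sigma+1),\qquad \varepsilon=\Big(\frac\rho n\Big)^\alpha,\qquad v=\rho^{1/(\beta+1)},\qquad b=\frac\rho v .$$
Up to constants, $b$ is the greatest height that $f$ can reach, and $v$ is the smallest volume on which it can concentrate. Our rate is $\Theta_n(\rho)=(\varphi/\rho)^p$, where
$$\varphi=\begin{cases}
\varepsilon,&\text{for } p<p_0,\text{ or } p=p_0\text{ and } r=2,\\[2pt]
\varepsilon\,(\ln(e/\rho))^{\gamma},&\text{for } p=p_0\text{ and } r\ne2,\\[2pt]
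\varepsilon\,v^{1/p-1/p_0},&\text{for } p_0<p<p_1,\\[2pt]
(b\ln n/n)^{\alpha}(\ln n)^{\gamma},&\text{for } p=p_1,\\[2pt]
(b\ln n/n)^{(\beta+1/p)/(2\beta+1)},&\text{for } p>p_1.
\end{cases}$$
Throughout, the constants and the meaning of "$n$ large enough" do not depend on $\rho$, $\nu$ or $d_*$.

**Theorem 3.1.** *There is $c>0$ such that, for $n$ large enough and every $\rho$ satisfying* **(A2)**,
$$\inf_{\tilde g}\sup_{\mathcal P(\rho)}E\|\tilde g-g\|_p^p\ge c\,\Theta_n(\rho),$$
*where the infimum is over all estimators. For $0<\rho<n^{-s/(s+d)}$, the left-hand side is at least $c$. Both bounds remain true if $\mathbf X_1$ is known to be uniform and $f(\cdot,\mathbf m')\in\mathbf B^s_{r,q}(M)$ for every $\mathbf m'$.*

We now construct an estimator attaining this bound. Set
$$\widehat\rho=\frac1n\sum_{i=1}^n\mathbf 1_{\{\mathbf Y_i=\mathbf m\}},\qquad
\tilde a_\lambda=\frac{D_\lambda}n\sum_{i=1}^n\psi_\lambda(\mathbf X_i)\mathbf 1_{\{\mathbf Y_i=\mathbf m\}},\qquad
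N_\lambda=\sum_{i=1}^n\mathbf 1_{\{\mathbf X_i\in Q_\lambda,\ \mathbf Y_i=\mathbf m\}} .$$
Let $j_1$ be the first level with $D_{j_1}\ge n$. Divide the indices of level at most $j_1$ with $N_\lambda\ge p+1$ into *groups*: two indices are in the same group if they have the same level $j$, the same colour and the same value $i=\lfloor\log_2N_\lambda\rfloor$. For such a group $G$, define
$$\theta_G=\frac{BD_j}{n}2^{(i+1)/2},\qquad t_k=\kappa\,\theta_G\sqrt{\ln\frac{e|G|}{k}+\frac{\ln n}{k}},\qquad1\le k\le|G|.\tag{3.1}$$
A star denotes the decreasing rearrangement of absolute values within a group. Let $\widehat k$ be the largest $k$ with $\tilde a^*_k\ge t_k$, or $0$ if there is none. In each group, put $\widehat a_\lambda=\tilde a_\lambda$ for the $\widehat k$ coefficients of largest absolute value. Set all other $\widehat a_\lambda$ to zero, including those in no group. Finally,
$$\widehat f=\sum_\lambda\widehat a_\lambda\psi_\lambda,\qquad\widehat g=\frac{\widehat f}{\widehat\rho}\,\mathbf 1_{\{\widehat\rho>0\}}.\tag{3.2}$$

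Thresholds depending on the rank come from Benjamini and Hochberg (1995) and Abramovich *et al.* (2006); see also Birgé and Massart (2001). Thresholds depending on an estimated variance were used by Juditsky and Lambert-Lacroix (2004) and Reynaud-Bouret *et al.* (2011). Rule (3.1) combines the two ideas by ranking a coefficient only against those with a similar count.

**Theorem 3.2.** *Fix $\kappa\ge\sqrt{96(p+1)}$ and let $\widehat g$ be (3.2). There is $C>0$ such that, for $n$ large enough and every $\rho$ satisfying* **(A2)**,
$$\sup_{\mathcal P(\rho)}E\|\widehat f-f\|_p^p\le C\varphi^p,\qquad\sup_{\mathcal P(\rho)}E\|\widehat g-g\|_p^p\le C\,\Theta_n(\rho).$$

Thus $\Theta_n(\rho)$ is the minimax rate, and adaptation to $(\rho,s,r,q,M)$ costs only a constant. Three consequences follow.

- For $p<p_0$, uniform consistency is possible if and only if $\rho\,n^{s/(s+d)}\to\infty$. It is not enough that the expected number $n\rho$ of observations in the category tends to infinity.
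- When $\mathbf X_1$ is uniform, $f(\mathbf x)=P(\mathbf Y_1=\mathbf m\mid\mathbf X_1=\mathbf x)$. Under **(A1)** and **(A2)**, $\varphi^p$ is therefore also the minimax rate of binary regression with rare events and uniform design.
- For fixed $\rho$, the bound of Chesneau and Doosti (2016) is optimal for $p>p_1$. Its logarithm can be removed for $p<p_1$. At $p=p_1$, its extra exponent $(p-2r/q)_+$ can be replaced by $(1-r/q)_+$, and by nothing smaller.

Next we examine whether a better tuning of ordinary thresholding would suffice. Call $\tilde g$ a *fixed-threshold estimator* if, on the event $\{\widehat\rho\ge\rho/2\}$,
$$\tilde g=\frac1{\widehat\rho}\sum_\lambda\tilde a_\lambda\mathbf 1_{\{|\tilde a_\lambda|\ge t_\lambda\}}\psi_\lambda ,$$
where the $t_\lambda\in[0,\infty]$ are nonrandom and finitely many are finite. They may depend on $n$, $\rho$ and the Besov parameters. The estimator of Chesneau and Doosti (2016) is of this form, with thresholds as in (i) below.

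**Proposition 3.1.** *Assume* **(A2)**, *let $n$ be large enough, and let $\tilde g$ be a fixed-threshold estimator.*

*(i) If $t_\lambda\ge\kappa'\sqrt{D_\lambda\ln n/n}$ at all levels $j>\tau$, for a fixed $\kappa'>0$, then*
$$\sup_{\mathcal P(\rho)}E\|\tilde g-g\|_p^p\ge c\min\{1,\rho^{-1}(\ln n/n)^\alpha\}^p .$$

*(ii) If $2<p<r$, there are $c,\eta>0$, independent of the thresholds, such that*
$$\sup_{\mathcal P(\rho)}E\|\tilde g-g\|_p^p\ge c\min\{1,\rho^{-\eta}\Theta_n(\rho)\}.$$

Our last result transfers the second elbow to ordinary density estimation.

**Proposition 3.2.** *Let $r\in[1,\infty)\setminus\{2\}$, $s>d/r$ and $p=p_0$. Let $\mathcal N$ be the set of densities in a ball of $B^s_{r,\infty}(\mathbb R^d)$ of large enough radius. For estimators based on $n$ iid observations, with $n$ large enough,*
$$\inf_{\tilde h}\sup_{h\in\mathcal N}\big(E\|\tilde h-h\|_p^p\big)^{1/p}\ge c\,n^{-\alpha}(\ln n)^{1/p_1}.$$

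These densities are uniformly bounded and lie in an isotropic Nikol'skii ball. Conjecture 1 of Goldenshluger and Lepski (2014, arXiv version) gives the rate $n^{-\alpha}$ in this case. Proposition 3.2 concerns only this boundary, and says nothing about the interior of their zones.

## 4. A short numerical illustration

Take $d=1$, $s=2$ and $\rho=n^{-x}$. Table 1 gives the critical value of $x$, computed from Theorems 3.1 and 3.2. The minimax risk tends to zero below this value and does not above it.

TABLE 1. *Critical rarity exponents for $d=1$ and $s=2$.*

| | $p_0$ | $p_1$ | $p=1$ | $p=2$ | $p=4$ | $p=8$ |
|---|---|---|---|---|---|---|
| $r=1$ | 5/3 | 5 | 2/3 | 8/13 | 16/31 | 6/13 |
| $r=2$ | 2 | 10 | 2/3 | 2/3 | 4/7 | 8/15 |
| $r=\infty$ | 5/2 | $\infty$ | 2/3 | 2/3 | 8/13 | 48/83 |

For fixed $\rho$, all these cases except $(r,p)=(1,8)$ have the same error $n^{-2/5}$ in norm, so rarity separates problems that are otherwise equally hard. By Proposition 3.1(i), the universal threshold already loses uniform consistency at $x=2/5$ in every case. These comparisons concern rates only; we have not optimized $\kappa$ for practical use.

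## 5. Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. The definitions give
$$b=v^\beta,\quad\frac1{p_1}=\frac{1-2\alpha}r,\quad\frac1{p_0}=\frac1{p_1}+\alpha,\quad\beta+\frac1{p_1}=\alpha(2\beta+1),\quad\varepsilon v^{-1/p_0}=b(n\rho)^{-\alpha}.\tag{5.1}$$
We have $p_0>1$ and $p_1>3$. If $r\ne2$, then $p_0$ lies strictly between $2$ and $r$. Put
$$\bar D=\Big(\frac n{b\ln n}\Big)^{1/(2\beta+1)},\qquad\text{so that}\qquad\bar Dv=\Big(\frac{n\rho}{\ln n}\Big)^{1/(2\beta+1)} .$$
Then $\varphi^p=\bar D^{-\beta p-1}$ for $p>p_1$, with the extra factor $(\ln n)^{(1-r/q)_+}$ for $p=p_1$. Under **(A2)**,
$$n^{-1}\le\varepsilon\le\rho,\qquad n\rho\ge n^{1/(\sigma+1)},\qquad\varphi\ge\max\{\varepsilon,\ bv^{1/p}(n\rho)^{-\alpha}\}.\tag{5.2}$$

### 5.1. Proof of Theorem 3.1

Since $\rho$ is fixed on $\mathcal P(\rho)$, it suffices to bound the minimax risk $\mathcal R$ for $f=\rho g$ below by $c\varphi^p$.

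*Plateaus.* Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For a cube $I\subset[0,1]^d$ of volume $W$, let $\chi_I$ be its copy rescaled to $I$. The image of $[1/4,3/4]^d$ is the *core* of $I$.

If $D_jW\le1$, then $\chi_I$ has at most $C$ nonzero coefficients at level $j$, each bounded by $CD_jW$. If $D_jW>1$, it has at most $CD_jW$, each bounded by $C(D_jW)^{-\ell/d}$ thanks to the vanishing moments. Hence $\|\chi_I\|_{s,r,q}\le CW^{-\beta}$.

Take $T$ cubes $I$ with disjoint interiors and volumes $W_I\ge4^{-d}v$. For a small constant $\delta>0$, put
$$y_I=\frac{\delta\rho}{TW_I},\qquad f_0=\rho'+\sum_Iy_I\chi_I,\tag{5.3}$$
where the constant $\rho'\in[\rho/2,\rho]$ makes $\int f_0=\rho$. Since $\rho=v^{\beta+1}$, we have $\|f_0-\rho'\|_{s,r,q}\le C\delta$.

We perturb $f_0$ by wavelets of levels $j>\tau$ whose cubes lie in the cores. Call the resulting $f$ *admissible* if $\|f-f_0\|_{s,r,q}\le\delta$ and $|f-f_0|\le y_I/2$ on each $I$. For small $\delta$, an admissible $f$ has integral $\rho$ and satisfies $0<f\le3/4$. Moreover, both $f$ and $1-f$ belong to $\mathbf B^s_{r,q}(M)$.

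To such an $f$ we associate the following law: $\mathbf X_1$ is uniform, $P(\mathbf Y_1=\mathbf m\mid\mathbf X_1)=f(\mathbf X_1)$, and the other categories share the remaining probability equally. Suppose two admissible functions $f,f'$ differ by $A\psi_\lambda$, with $Q_\lambda$ in the core of $I$. The likelihood ratio $\mathcal L$ of the two samples satisfies
$$E_{f'}\mathcal L^2=\Big(1+\int\frac{(f-f')^2}{f'(1-f')}\Big)^n\le\exp\Big(\frac{C_0nA^2}{D_\lambda y_I}\Big).\tag{5.4}$$

*A Bayes bound.* Let $f=f_0+\sum_{\lambda\in\Gamma}e_\lambda A_\lambda\psi_\lambda$, where the $e_\lambda$ are independent Bernoulli variables with means $\pi_\lambda\le1/2$. Suppose that (2.2) holds for $\Gamma$ and that, for every $\lambda\in\Gamma$:

(a) with probability at least $1/2$, the other coordinates make $f$ admissible for both values of $e_\lambda$;

(b) $C_0nA_\lambda^2/(D_\lambda y_I)\le\ln(1/\pi_\lambda)$, where $I\supset Q_\lambda$.

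We claim that
$$\mathcal R\ge c\sum_{\lambda\in\Gamma}\pi_\lambda A_\lambda^p/D_\lambda.\tag{5.5}$$
To see this, integrate the risk over the admissible $f$ and apply (2.2). In the term indexed by $\lambda$, fix the other coordinates as in (a). Let $P_0,P_1$ be the two remaining laws, and let $F$ be the event that the estimated coefficient is closer to its value under $P_1$. By (5.4), (b) and the Cauchy–Schwarz inequality, $P_1(F)^2\le P_0(F)/\pi_\lambda$. Whether or not $P_1(F)\ge1/2$, this gives
$$(1-\pi_\lambda)P_0(F)+\pi_\lambda P_1(F^c)\ge\pi_\lambda/8 .$$
A wrong decision costs at least $(A_\lambda/2)^p$, which proves (5.5).

*Dense perturbations.* Suppose that $T\le C\ln n$. For each plateau set
$$D_I=\Big(T^{1-2/q}\,\frac n\rho\,W_I^{1-2/r}\Big)^{1/(2\sigma+1)},$$
$$A_I=\delta_1T^{-1/q}D_I^{-\sigma}W_I^{-1/r}=\delta_1\sqrt{\frac{\rho D_I}{nTW_I}}=\delta_1\varepsilon\,W_I^{-1/p_0}\,T^{-\alpha-(1-2\alpha)/q},$$
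where $\delta_1>0$ is small compared with $\delta$. Use all the wavelets of the level with $D_j\le D_I<D_{j+1}$ whose cubes lie in the core of $I$, with $A_\lambda=A_I$ and $\pi_\lambda=1/2$. Their number is of order $D_IW_I$, because $(D_IW_I)^{2\sigma+1}\ge cn\rho/T\to\infty$. The cubes used have bounded overlap, so (2.2) applies.

The second expression for $A_I$ gives (b). The first shows that the perturbation on $I$ has Besov norm at most $C\delta_1T^{-1/q}$. The third gives
$$A_I/y_I\le(\delta_1/\delta)(\varepsilon/\rho)\,TW_I^{1-1/p_0}.\tag{5.6}$$
Thus every perturbation is admissible, provided that $TW_I^{1-1/p_0}\le C$ and that each level is used by a bounded number of plateaus. In that case (5.5) gives
$$\mathcal R\ge c\,\varepsilon^p\,T^{-p\alpha-p(1-2\alpha)/q}\sum_IW_I^{1-p/p_0}.\tag{5.7}$$

Taking $T=1$, with $W_I=1$ or $W_I=v$, we obtain for every $p$
$$\mathcal R\ge c\,\varepsilon^p\max\{1,v^{1-p/p_0}\}.\tag{5.8}$$
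This settles $p<p_1$, except when $p=p_0$, $r\ne2$, $q>r$ and $\rho$ is below a small constant.

In that case take all the cubes $[2^{-l},2^{1-l}]^d$ with $v\le2^{-ld}\le\sqrt v$. Then $T\asymp\ln(e/\rho)$ and $TW_I^{1-1/p_0}\le C$. Since $r\ne2$, the $D_I$ form a geometric sequence with a fixed ratio different from $1$. So each level is used a bounded number of times. By (5.7) and (5.1),
$$\mathcal R^{1/p}\ge c\,\varepsilon\,T^{1/p_0-\alpha-(1-2\alpha)/q}=c\,\varepsilon\,T^\gamma .$$

*Sparse perturbations.* Let $p\ge p_1$, so that (2.2) holds for every $\Gamma$. Take one plateau, of volume $v$ and height $\delta b$. By (5.2), $\bar Dv\ge n^{c_0}$ for some $c_0>0$.

If $p=p_1$ and $q>r$, let $J$ be the set of levels with $\bar Dn^{-2\eta}\le D_j\le\bar Dn^{-\eta}$, for a small $\eta>0$. Then $|J|\asymp\ln n$. Otherwise let $J$ consist of the last level with $D_j\le\bar D$. For $j\in J$ put
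$$A_j=\delta_1\sqrt{bD_j\ln n/n}=\delta_1\bar D^{-\beta}\sqrt{D_j/\bar D},\qquad k_j=|J|^{-r/q}(\bar D/D_j)^{r(\beta+1/2)}.$$
Use all the wavelets of level $j$ in the core, with amplitude $A_j$ and a common $\pi_\lambda$ chosen so that $k_j$ of them are active on average. There are at least $cD_jv$ such wavelets. For small $\eta$ we therefore have $\pi_\lambda\le n^{-c_0/2}$, and (b) holds for small $\delta_1$.

For large $n$ we have $k_j\ge|J|$. By Chebyshev's inequality, with probability at least $8/9$ every level $j\in J$ has at most $4k_j$ active coordinates other than a given one. Whatever the value of that coordinate, we then have
$$\|f-f_0\|_{s,r,q}\le\big\|(D_j^\beta A_j(5k_j)^{1/r})_{j\in J}\big\|_{\ell_q}\le5\delta_1,\qquad\|f-f_0\|_\infty\le C\delta_1\bar D^{-\beta}\le C\delta_1b .$$
So (a) holds, and (5.5) yields
$$\mathcal R\ge c\sum_{j\in J}\frac{k_jA_j^p}{D_j}\ge c\,|J|^{-r/q}\bar D^{-\beta p-1}\sum_{j\in J}(D_j/\bar D)^{(p-p_1)/2}\ge c\varphi^p .$$

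*Very rare categories.* Let $\rho<n^{-s/(s+d)}$ and $n'=\lceil\rho^{-(s+d)/s}\rceil\ge n$. The pair $(n',\rho)$ satisfies **(A2)**, and $(\rho/n')^\alpha\ge\rho/2$. The minimax risk is nonincreasing in the sample size, so (5.8) gives $\mathcal R\ge c\rho^p$. This ends the proof of Theorem 3.1. □

### 5.2. Proof of Theorem 3.2

Write $a_\lambda=a_\lambda(f)$ and $M_j=D_j^\sigma|a|_{j,r}$. For $\lambda\in\Lambda_j$ put
$$y_\lambda=D_j\int_{Q_\lambda}f,\qquad\mu_\lambda=EN_\lambda=\frac{ny_\lambda}{D_j},\qquad\theta_\lambda=\sqrt{\frac{y_\lambda D_j}n},\qquad\bar\theta_j=\max_{\lambda\in\Lambda_j}\theta_\lambda .$$
We have $|a_\lambda|\le\min(By_\lambda,MD_j^{-\beta})$ and $y_\lambda\le\rho D_j$. Summing $\min(\rho D_j,D_j^{-\beta})$ over $j$ gives the first of the bounds
$$\|f\|_\infty\le Cb,\qquad|y|_{j,1}\le C\rho,\qquad\bar\theta_j^2\le C\min(b,\rho D_j)D_j/n.\tag{5.9}$$
The second follows from bounded overlap, and the third from the first.

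For $1\le u\le p+1$, set $S_j(u)=E|\widehat a-a|_{j,u}^u$. By (2.1) and Minkowski's inequality, any set of levels contributes at most $C\sum_jS_j(p)^{1/p}$ to $(E\|\widehat f-f\|_p^p)^{1/p}$. At the two elbows we use Lemma A.2 instead.

*The effect of the counts.* Let $R_\lambda=(N_\lambda/\mu_\lambda)\mathbf 1_{\{N_\lambda\ge p+1\}}$, with $R_\lambda=0$ if $\mu_\lambda=0$. If $\mu_\lambda\le1$, the bound $P(N_\lambda=k)\le\mu_\lambda^k/k!$ gives
$$ER_\lambda^u\le\sum_{k\ge p+1}k^u/k!\le C .$$
If $\mu_\lambda>1$, the usual binomial moment bounds show that $E|N_\lambda/\mu_\lambda-1|^u$ and $P(N_\lambda<p+1)$ are at most $C\mu_\lambda^{-u/2}$. Hence $E|R_\lambda-1|^u\le C\min(1,\mu_\lambda^{-u/2})$ in both cases. Put $\zeta_\lambda=a_\lambda(R_\lambda-1)$. Since $|a_\lambda|\le B\theta_\lambda\sqrt{\mu_\lambda}$, we obtain
$$ER_\lambda^u\le C,\qquad E|\zeta_\lambda|^u\le C\min(|a_\lambda|,\theta_\lambda)^u.\tag{5.10}$$

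*Upper bounds for one level.* Fix $j\le j_1$ and a colour. Condition on which observations of category $\mathbf m$ fall in which cube of this colour. The groups of this colour are then fixed. The $\tilde a_\lambda$ in a group $G$ are independent, with means $\bar a_\lambda=a_\lambda+\zeta_\lambda$. By Hoeffding's inequality,
$$P(|\tilde a_\lambda-\bar a_\lambda|>x\theta_G)\le2e^{-x^2/2}.$$
So Lemma A.1 applies conditionally. Its exceptional event has probability at most $n^{-3(p+1)}$, and $|\widehat a_\lambda-\bar a_\lambda|\le Cn$ always. Moreover $\bar a_k^*\le a^*_{\lceil k/2\rceil}+\zeta^*_{\lceil k/2\rceil}$, and $t_k$ decreases. The conditional expectation of $\sum_{\lambda\in G}|\widehat a_\lambda-a_\lambda|^u$ is therefore at most
$$C\sum_{k\le|G|}\min(a_k^*,t_k)^u+C\sum_{\lambda\in G}|\zeta_\lambda|^u+C|G|n^{-2u}.\tag{5.11}$$

Call $G$ *regular* if its count index $i$ satisfies $2^i\le2\max_{\lambda\in\Lambda_j}\mu_\lambda$. In a regular group, $\theta_G\le C\bar\theta_j$ and, since $|G|\le n$, $t_k\le C\bar\theta_j\sqrt{\ln n}$. In any other group $R_\lambda>2$, so $|a_\lambda|\le|\zeta_\lambda|$ and the first sum in (5.11) is absorbed by the second.

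An index of level $j\le j_1$ in no group has error $|a_\lambda|=|\zeta_\lambda|$. For $j>j_1$ we have $\mu_\lambda\le C$, so the error $|a_\lambda|$ is at most $C\min(|a_\lambda|,\theta_\lambda)$. With (5.10), this gives at every level
$$S_j(u)\le C\big|\min\big(|a|,\sqrt{bD_j\ln n/n}\big)\big|_{j,u}^u+Cn^{-2u}\mathbf 1_{\{j\le j_1\}}.\tag{5.12}$$

We also need a bound whose main term has no $\ln n$. If $|a_\lambda|$ has rank $k$ in a regular group $G$, put $z_\lambda=\theta_\lambda+\theta_G\sqrt{\ln(e|G|/k)}$. For all other indices put $z_\lambda=\theta_\lambda$. In a regular group, $t_k\le Cz_\lambda$ when $k\ge\ln n$. Each level has at most $C\ln n$ groups, hence at most $C(\ln n)^2$ indices of smaller rank. Therefore
$$S_j(u)\le CE\big|\min(|a|,z)\big|_{j,u}^u+C\Delta_j(u)^u,\tag{5.13}$$
where
$$\Delta_j(u)=\big[(\ln n)^3D_j^{-1/u}\min(D_j^{-\beta},\bar\theta_j)+n^{-2}\big]\mathbf 1_{\{j\le j_1\}} .$$
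Finally, let $F\ge0$ be nondecreasing, with $F(tx)\le t^wF(x)$ for all $t\ge1$ and some finite $w$. We have $\sum_{k\le|G|}(\ln(e|G|/k))^{w/2}\le C|G|$, and $\theta_G\le C\theta_\lambda\sqrt{R_\lambda}$ for $\lambda\in G$. Hence
$$\sum_{\lambda\in\Lambda_j}F(z_\lambda)\le C\sum_{\lambda\in\Lambda_j}F\big(\min\{\theta_\lambda\sqrt{1+R_\lambda},\ \bar\theta_j\}\big).\tag{5.14}$$

*The case $p\ge p_1$.* Put $A_j=\sqrt{bD_j\ln n/n}$. For $u\ge r$, the main term of (5.12) is at most
$$CM_j^rD_j^{-\sigma r}\min(A_j,D_j^{-\beta})^{u-r}.$$
For $D_j>\bar D$ and $u=p$, this is at most $CD_j^{-\beta p-1}$. For $D_j\le\bar D$ it equals
$$CA_j^{u-p}M_j^r\,\bar D^{-\beta p-1}(D_j/\bar D)^{(p-p_1)/2}.$$
If $p>p_1$, both series are geometric and $\sum_jS_j(p)^{1/p}\le C\varphi$.

If $p=p_1$, apply Lemma A.2 with $\eta=1/2$ to the at most $C\ln n$ levels with $D_j\le\bar D$. Over these levels $\sum_jM_j^r\le C(\ln n)^{(1-r/q)_+}$. The terms $n^{-2u}$ are negligible because $1/n\le A_j\le1$ and $\varphi\ge1/n$. In both cases $E\|\widehat f-f\|_p^p\le C\varphi^p$.

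*The case $p<p_1$.* We first bound the remainder in (5.13). With $x=D_jv$, (5.9) gives
$$D_j^{-1/p}\min(D_j^{-\beta},\bar\theta_j)\le Cbv^{1/p}\cdot x^{-1/p}\min\Big\{x^{-\beta},\sqrt{x\min(1,x)/(n\rho)}\Big\}.$$
For $x\le1$, the factor after the dot is at most $(n\rho)^{-1/2}$. For $x\ge1$ and $0<\vartheta<1$, it is at most
$$x^{-1/p-\beta(1-\vartheta)+\vartheta/2}(n\rho)^{-\vartheta/2}.$$
At $\vartheta=2\alpha$ the exponent of $x$ is $1/p_1-1/p<0$, so it stays negative for some $\vartheta>2\alpha$. By (5.2), there is $c_1>0$ such that
$$\Delta_j(p)\le Cn^{-c_1}\varphi\,\mathbf 1_{\{j\le j_1\}}.\tag{5.15}$$

We turn to the main term. We have $\theta_\lambda^2(1+R_\lambda)\le(D_j/n)^2(\mu_\lambda+N_\lambda)$ and $\sum_{\Lambda_j}(\mu_\lambda+N_\lambda)\le Cn(\rho+\widehat\rho)$. Apply (5.14) with $F(x)=x^{\max(w,2)}$, and use $\bar\theta_j^2\le C\rho D_j/(nv)$. For $0<w<\infty$ this gives
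$$|z|_{j,w}\le C\sqrt{1+\widehat\rho/\rho}\ \sqrt{\rho D_j/n}\ V^{1/w-1/2},\qquad V=\begin{cases}1,&w\le2,\\ v,&w>2.\end{cases}$$
All moments of $\widehat\rho/\rho$ are bounded, since $n\rho\ge1$.

For $\vartheta$ near $2\alpha$, define $w$ by $1/p=(1-\vartheta)/r+\vartheta/w$. It is positive and finite because $p<p_1$. Hölder's inequality gives $|\min(|a|,z)|_{j,p}\le|a|_{j,r}^{1-\vartheta}|z|_{j,w}^\vartheta$. With $D(V)=(nV^{1-2/r}/\rho)^{1/(2\sigma+1)}$, it follows that
$$\big(E|\min(|a|,z)|_{j,p}^p\big)^{1/p}\le C\varepsilon V^{1/p-1/p_0}\big(D_j/D(V)\big)^{(\sigma+1/2)(\vartheta-2\alpha)}.\tag{5.16}$$

At $\vartheta=2\alpha$ we have $w<2$ if $p<p_0$, and $w>2$ if $p>p_0$. So for $p\ne p_0$, the same $V$ serves for all $\vartheta$ near $2\alpha$. Take $\vartheta$ slightly above $2\alpha$ when $D_j\le D(V)$, and slightly below otherwise. Then (5.13), (5.15) and (5.16) give $\sum_jS_j(p)^{1/p}\le C\varphi$.

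For $p=p_0$, the same argument bounds by $C\varphi$ the contribution of all levels outside
$$J=\{j:\ D_j\text{ lies strictly between }D(1)\text{ and }D(v)\}.$$
If $r=2$, this set is empty.

*The levels in $J$ when $p=p_0$ and $r\ne2$.* We have $|J|\le C\ln(e/\rho)$. So, with $K=(\ln(e/\rho))^{(1/r-1/q)_+}$,
$$\|(M_j)_{j\in J}\|_{\ell_r}\le CK .$$
Define $V_j>0$ and $A_j>0$ by
$$A_j=KD_j^{-\sigma}V_j^{-1/r}=\sqrt{\rho D_j/(nV_j)}.$$
Both sequences are geometric, with fixed ratios different from $1$. The geometric mean of the two expressions, with weights $1-2\alpha$ and $2\alpha$, gives
$$A_jV_j^{1/p}=\varepsilon K^{1-2\alpha}=\varphi .$$

Let $\eta_0=\min(1,|p-2|/2)$, $h(x)=\min(x,1/x)^{\eta_0/2}$ and $H(x)=x^2h(x^2)$. Take $u=p\pm\eta$, with $\eta\le1$ so small that $u$ lies between $2$ and $r$ and $|u-2|\ge\eta_0$. Considering $x\le1$ and $x\ge1$ separately shows that
$$x^u\le x^r+H(x).$$
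Apply this to $x=\min(|a_\lambda|,z_\lambda)/A_j$. (If $r=\infty$, then $x\le M$ and $x^u\le CH(x)$, and the term $(M_j/K)^r$ below is omitted.) Then use (5.14) with $F=H(\cdot/A_j)$ and $w=3$, together with $E(1+R_\lambda)^{3/2}\le C$. Since $\theta_\lambda^2/A_j^2=y_\lambda V_j/\rho$, we get
$$E|\min(|a|,z)|_{j,u}^u\le CA_j^{u-p}\varphi^p\big[(M_j/K)^r+U_j\big],\tag{5.17}$$
where
$$U_j=\frac1{\rho D_j}\sum_{\lambda\in\Lambda_j}y_\lambda\,h(y_\lambda V_j/\rho).$$

The quantity $U_j$ measures the share of the mass lying at a height near $\rho/V_j$. The key point is that different levels cannot use the same mass:
$$\sum_{j\in J}U_j\le C.\tag{5.18}$$
To prove this, let $\omega_\lambda$ be the uniform distance on $Q_\lambda$ from $f$ to the polynomials of degree less than $\ell$.

Suppose first that $\omega_\lambda\le y_\lambda$. The equivalence of norms on these polynomials gives $\sup_{Q_\lambda}f\le Cy_\lambda$. The part of $Q_\lambda$ where $f$ is at least half its average carries at least half of $\int_{Q_\lambda}f$, and $f\asymp y_\lambda$ there. Hence
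$$D_j^{-1}y_\lambda h(y_\lambda V_j/\rho)\le C\int_{Q_\lambda}f\,h(fV_j/\rho).$$
Since $(V_j)$ is geometric, $\sum_jh(tV_j)\le C$ for all $t\ge0$. These indices therefore contribute at most $C\rho^{-1}\int f=C$ to (5.18).

Now let $y^\circ_\lambda=y_\lambda\mathbf 1_{\{y_\lambda<\omega_\lambda\}}$. Lemma A.3 gives $|y^\circ|_{j,r}\le CD_j^{-\sigma}$. If $r<2$, then $D_j\ge D(1)$ on $J$, and the contribution to (5.18) is at most
$$C\rho^{-1}\sum_{j\in J}D_j^{-\sigma}\le C\varepsilon/\rho\le C .$$
If $r>2$, then $D_j\le D(1)$ on $J$, which implies $V_j\le1$. Put $x_\lambda=y_\lambda^\circ V_j/\rho$. Using $\varphi\le K\rho$, we find
$$|x|_{j,1}\le CV_j,\qquad|x|_{j,r}\le CV_j^{1/r}\,\frac{A_jV_j}{K\rho}\le CV_j^{1/r}\,V_j^{1-1/p}.$$
With $w=1+\eta_0/2\in(1,r)$, Hölder's inequality gives $|x|_{j,w}^w\le CV_j^{1+c}$. The contribution to $U_j$ is at most $V_j^{-1}|x|_{j,w}^w\le CV_j^c$, and $\sum_{j\in J}V_j^c\le C$. This proves (5.18).

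It remains to treat the remainder in (5.13). For $j\in J$ with $j\le j_1$, the numbers $A_j$, $D_j$ and $\Delta_j(p)$ lie between two fixed powers of $n$. So
$$A_j^{p-u}\Delta_j(u)^u\le Cn^{C'\eta}\Delta_j(p)^p,$$
with $C'$ independent of $\eta$. By (5.15), these terms sum to at most $C\varphi^p$ when $\eta$ is small. Lemma A.2, with (5.13), (5.17) and (5.18), now bounds the contribution of $J$ to the risk by $C\varphi^p$. Thus $E\|\widehat f-f\|_p^p\le C\varphi^p$ in every case.

*The ratio.* On $\{\widehat\rho\ge\rho/2\}$,
$$\|\widehat g-g\|_p\le\frac2\rho\Big(\|\widehat f-f\|_p+\|f\|_p\,|\widehat\rho/\rho-1|\Big).$$
Here $\|f\|_p\le Cbv^{1/p}$ and $E|\widehat\rho/\rho-1|^p\le C(n\rho)^{-p/2}$. By (5.2), this event contributes at most $C\Theta_n(\rho)$. Its complement has probability at most $e^{-n\rho/8}$, and $\|\widehat g\|_\infty+\|g\|_\infty\le Cn$. By (5.2) again, its contribution is negligible. This ends the proof of Theorem 3.2. □

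### 5.3. Proof of Proposition 3.1

The event $\Omega_0=\{\rho/2\le\widehat\rho\le2\rho\}$ has probability at least $1/2$ for large $n$. Let $j>\tau$ and $A\le\min(\rho,D_j^{-\sigma})$. Suppose that $t_\lambda\ge A$ on a set $\Gamma\subset\Lambda_j$ with $|\Gamma|\ge cD_j$. Take $f=\rho+\delta A\sum_{\lambda\in\Gamma}\psi_\lambda$, with $\delta\le1/4$ small.

On $\Omega_0$, each coefficient of $\tilde g$ in $\Gamma$ is either zero or at least $A/(2\rho)$ in absolute value. The true coefficient is $\delta A/\rho$. By (2.2),
$$\sup_{\mathcal P(\rho)}E\|\tilde g-g\|_p^p\ge c(A/\rho)^p.\tag{5.19}$$
Taking $D_j\asymp(n/\ln n)^{1/(2\sigma+1)}$ and $A=c\min(\rho,D_j^{-\sigma})$ proves (i).

For (ii), Theorem 3.1 allows us to assume that $\rho$ is below a small constant. Choose $j$ such that
$$D_j^{-\sigma}\asymp v^{1/p}\sqrt{bD_j/n},\qquad\text{that is,}\qquad D_j^{-\sigma}\asymp\varepsilon v^{-\alpha(1-2/p)} .$$
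Since $2<p<r$, the exponent $-\alpha(1-2/p)$ is less than both $0$ and $1/p-1/p_0$. Hence $D_j^{-\sigma p}\ge c\rho^{-\eta}\varphi^p$ for some $\eta>0$. Also $(D_jv)^{2\sigma+1}\ge cn\rho\to\infty$.

Put $A=\min(\rho,D_j^{-\sigma})$, and consider the indices of level $j$ with $Q_\lambda\subset[1/4,3/4]^d$. If at least half of them have $t_\lambda\ge A$, then (5.19) proves the claim.

Otherwise, by the pigeonhole principle, some cube of volume $4^{-d}v$ has in its core at least $cD_jv$ cubes $Q_\lambda$ with $t_\lambda<A$. Let $f$ be (5.3) with this single plateau. The corresponding coefficients of $g$ vanish. Given the $\mathbf Y_i$, on $\Omega_0$, each $\tilde a_\lambda/\widehat\rho$ is a mean of $n\widehat\rho$ independent centred variables with variance of order $bD_j/\rho$. Its conditional $\mathbb L_p$ norm is thus at least $c\rho^{-1}\sqrt{bD_j/n}$.

Thresholding changes it by at most $2A/\rho\le Cv^{1/p}\rho^{-1}\sqrt{bD_j/n}$, which is less than half of this lower bound for small $\rho$. By (2.2), the risk is at least
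$$cv\rho^{-p}(bD_j/n)^{p/2}\ge c(D_j^{-\sigma}/\rho)^p\ge c\rho^{-\eta}\Theta_n(\rho).\qquad\square$$

### 5.4. Proof of Proposition 3.2

We use the dense perturbations of Section 5.1 with Daubechies wavelets on $\mathbb R^d$, taking $\rho=1$, $q=\infty$ and $\varepsilon=n^{-\alpha}$. Choose $T\asymp\ln n$ disjoint cubes, one of each volume $2^{ld}\in[1,n^{\alpha/2}]$. In (5.3), replace the constant $\rho'$ by $\rho'$ times a fixed smooth compactly supported density.

Since $W_I\ge1$, the Besov norm of $y_I\chi_I$ is at most $Cy_IW_I^{1/r}\le C\delta/T$. We have $D_I^{2\sigma+1}\ge n/(TW_I)\to\infty$, so each core contains of order $D_IW_I$ wavelets. By (5.6), $A_I/y_I\le Cn^{-\alpha/2}\ln n\to0$. Since $r\ne2$, each level is used a bounded number of times. All the perturbed functions are therefore densities with uniformly bounded Besov norm.

Inequality (5.4) holds without the factor $1-f'$, and (2.2) holds by bounded overlap. So (5.7) applies. Its $p$-th root is
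$$cn^{-\alpha}T^{1/p_0-\alpha}=cn^{-\alpha}T^{1/p_1}.\qquad\square$$

## Appendix

We prove the three lemmas used above. The first is a version of the known risk bounds for rank-dependent thresholds (Abramovich *et al.*, 2006). The second is the interpolation argument behind the embedding of Jawerth (1977). The third is a standard estimate of Whitney type.

**Lemma A.1.** *Let $G$ be a fixed finite set and $\tilde a_\lambda=\bar a_\lambda+\xi_\lambda$ for $\lambda\in G$. Suppose that the $\bar a_\lambda$ are nonrandom and the $\xi_\lambda$ are independent, with $P(|\xi_\lambda|>x\theta_G)\le2e^{-x^2/2}$ for all $x>0$. Let $\widehat a$ be obtained with the thresholds (3.1), where $\kappa^2\ge96$. There is an event $\mathcal E$ of probability at least $1-n^{-\kappa^2/32}$ such that, for every $u\ge1$,*
$$E\Big(\mathbf 1_{\mathcal E}\sum_{\lambda\in G}|\widehat a_\lambda-\bar a_\lambda|^u\Big)\le C_u\sum_{k\le|G|}\min(\bar a_k^*,t_k)^u .$$

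*Proof.* Let $\mathcal E=\{\xi_k^*\le t_k/4\text{ for all }k\}$. Its probability is as claimed, because
$$P(\xi_k^*>t_k/4)\le(e|G|/k)^k\,2^k\exp\big(-kt_k^2/(32\theta_G^2)\big)\le e^{-k}n^{-\kappa^2/32}.$$
The sequence $t_k$ decreases and $kt_k^2$ increases, so $t_{\lceil k/2\rceil}\le\sqrt2\,t_k$. We also use $(x+x')_k^*\le x^*_{\lceil k/2\rceil}+x'^*_{\lceil k/2\rceil}$.

The $k$-th largest discarded $|\tilde a_\lambda|$ is less than $t_{\widehat k+k}\le t_k$. On $\mathcal E$, the $k$-th largest discarded $|\bar a_\lambda|$ is therefore at most $\frac54t_{\lceil k/2\rceil}\le2t_k$. It is also at most $\bar a_k^*$. This bounds the error on the discarded indices.

Let $k_0$ be the largest $k$ with $\bar a^*_{\lceil k/2\rceil}\ge t_k/2$, or $0$ if there is none. On $\mathcal E$, the inequality $\tilde a_k^*\ge t_k$ implies $\bar a^*_{\lceil k/2\rceil}\ge(1-\sqrt2/4)t_k$. Hence $\widehat k\le k_0$, and we may assume $k_0\ge1$. With $x=2\theta_G\sqrt{\ln(e|G|/k_0)}$, the expected error on the retained indices is at most
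$$E\sum_{k\le k_0}(\xi_k^*)^u\le k_0x^u+\sum_{\lambda\in G}E\big(|\xi_\lambda|^u\mathbf 1_{\{|\xi_\lambda|>x\}}\big)\le k_0x^u+C|G|\theta_G^ue^{-x^2/(4\theta_G^2)}\le Ck_0t_{k_0}^u .$$
Finally, $\min(\bar a_k^*,t_k)\ge t_{k_0}/2$ for all $k\le\lceil k_0/2\rceil$. □

**Lemma A.2.** *Let $(A_j)$ be a positive geometric sequence with ratio different from $1$, let $J$ be a finite set of levels, and let $0<\eta\le\min(1,p-1)$. Then*
$$E\Big\|\sum_{j\in J}\sum_{\lambda\in\Lambda_j}(\widehat a_\lambda-a_\lambda)\psi_\lambda\Big\|_p^p\le C\sum_{j\in J}\ \sum_{u=p\pm\eta}A_j^{p-u}S_j(u),$$
*where $C$ depends only on $p$, $\eta$, the ratio and the basis.*

*Proof.* For numbers $x_j\ge0$, not all zero, define $\Sigma>0$ by
$$\Sigma^p=\sum_j(A_j^\eta x_j^{p-\eta}+A_j^{-\eta}x_j^{p+\eta}).$$
Then
$$x_j\le\Sigma\min\big\{(\Sigma/A_j)^{\eta/(p-\eta)},\ (A_j/\Sigma)^{\eta/(p+\eta)}\big\},$$
and so $\sum_jx_j\le C\Sigma$. Apply this at each point to the absolute values of the level sums, integrate, and use (2.1). □

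**Lemma A.3.** *Under* **(A1)**, *let $\omega_\lambda$ be the uniform distance on $Q_\lambda$ from $f$ to the polynomials of degree less than $\ell$. Then $|\omega|_{j,r}\le CD_j^{-\sigma}$.*

*Proof.* Fix $j$, and let $f_l$ be the component of $f$ at level $l$. For $\lambda\in\Lambda_j$, let $x_\lambda$ be the largest $|a_{\lambda'}|$ over the $\lambda'\in\Lambda_l$ whose cubes meet $Q_\lambda$.

If $l\le j$, Taylor's formula gives $\omega_\lambda(f_l)\le C2^{-(j-l)\ell}x_\lambda$, and $|x|_{j,r}\le C|a|_{l,r}$. If $l>j$, then $\omega_\lambda(f_l)\le Cx_\lambda$, and $|x|_{j,r}\le C2^{(l-j)d/r}|a|_{l,r}$. Since $|a|_{l,r}\le M2^{-ls}$ and $d/r<s<\ell$, the sum over $l$ is at most $C2^{-js}$. □

## References

Abramovich, F., Benjamini, Y., Donoho, D.L. and Johnstone, I.M. (2006). Adapting to unknown sparsity by controlling the false discovery rate, *Annals of Statistics*, 34, 584-653.

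Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing, *Journal of the Royal Statistical Society Series B*, 57, 289-300.

Birgé, L. and Massart, P. (2001). Gaussian model selection, *Journal of the European Mathematical Society*, 3, 203-268.

Chesneau, C. and Doosti, H. (2016). A note on the adaptive estimation of a conditional continuous-discrete multivariate density by wavelet methods, *Chinese Journal of Mathematics*.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Applied and Computational Harmonic Analysis*, 1, 54-81.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators, *Applied and Computational Harmonic Analysis*, 3, 215-228.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding, *Annals of Statistics*, 24, 508-539.

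Efromovich, S. (2011). Nonparametric estimation of the anisotropic probability density of mixed variables, *Journal of Multivariate Analysis*, 102, 468-481.

Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$, *Probability Theory and Related Fields*, 159, 479-543. arXiv:1210.1715.

Jawerth, B. (1977). Some observations on Besov and Lizorkin-Triebel spaces, *Mathematica Scandinavica*, 40, 94-104.

Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness, *Mathematical Methods of Statistics*, 6, 1-25.

Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$, *Bernoulli*, 10, 187-220.

Li, Q. and Racine, J. (2003). Nonparametric estimation of distributions with categorical and continuous data, *Journal of Multivariate Analysis*, 86, 266-292.

Meyer, Y. (1992). *Wavelets and Operators*, Cambridge University Press, Cambridge.

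Norets, A. and Pelenis, J. (2022). Adaptive Bayesian estimation of discrete-continuous distributions under smoothness and sparsity, *Econometrica*, 90, 1355-1377.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery, *Annals of Statistics*, 44, 255-287.

Reynaud-Bouret, P., Rivoirard, V. and Tuleau-Malot, C. (2011). Adaptive density estimation: a curse of support?, *Journal of Statistical Planning and Inference*, 141, 115-139.
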